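# Tail Calibration and Depth Selection for Binary Expansion Tests of Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper sharpens the null theory of the covariance binary expansion tests (CoBET) of Yang et al. (2026). Their limit theorem treats one statistic with known marginals and deterministic weights. We allow empirical ranks and arbitrary dimensions, and prove a finite-sample bound on the *relative* error of tail probabilities. The bound depends on three norms computed from the data. For CoBET on balanced samples with $D$ joint cells, normal p-values are relatively accurate up to $x_n$ if and only if $x_n=o\{\min(D,n^2/D)^{1/6}\}$. We then obtain the extreme-value law for the largest of many weakly correlated statistics, under an optimal condition on their number. This gives an asymptotically exact test when the expansion depth is chosen from the data. The proofs rest on a new bound for high-order cumulants of degenerate permutation statistics.

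## 1. Introduction

Binary expansions turn a test of independence into a test on products of binary digits (Zhang, 2019). Yang et al. (2026) develop this idea for random vectors, using a weighted U-statistic built from the first $K$ digits of each coordinate. Their Theorem 2.4 states that the standardized statistic is asymptotically normal under independence if $K\to\infty$ and two trace ratios vanish. They also suggest choosing $K$ to maximize the signal-to-noise ratio, and screening many coordinate pairs at once. Both uses involve small tail probabilities of many dependent statistics, which a central limit theorem does not control.

One line of earlier work concerns absolute error. Gao et al. (2021) give Berry–Esseen bounds for studentized distance correlation, and Döbler (2023) does so for general degenerate U-statistics. Berrett et al. (2021) study permutation tests based on U-statistics of the same form as CoBET. An absolute error bound cannot certify a p-value smaller than the bound itself.

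A second line concerns tails. The closest result is the moderate deviation theorem of Liu et al. (2026) for double-indexed permutation statistics. It requires the absolute contribution of each index to be small under *every* permutation. For bivariate rank CoBET this contribution is of order one at the identity permutation, so their theorem gives no information here. Zou et al. (2026) prove concentration inequalities for such statistics, but not tail ratios. Schulte and Thäle (2023) treat Poisson chaos, assuming a bound on all diagram integrals, and Mirakhmedov (2020) treats sums of functions of multinomial counts.

In this paper we improve Theorem 2.4 of Yang et al. in three ways.

1. We replace convergence in distribution by a finite-sample relative error bound, and give a necessary and sufficient trace condition for normal tails within its range (Theorem 2.2).
2. We determine the zone of normal approximation for CoBET exactly, for both dense and sparse tables (Theorem 2.3).
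3. We find the null law after selection among many weights or depths (Theorems 2.4 and 2.5).

We also show that the original theorem needs an upper restriction on $K$.

Several of our tools are borrowed. The norms are those of Giné et al. (2000). The moment expansion is related to McCullagh's (2012) expansion of the permanent, and its gamma integral comes from rook theory (see Godsil and McKay, 1990). Bounding graph sums through bridges follows Mingo and Speicher (2012), and coding by spanning trees goes back to Walsh and Lehman (1972). The passage from cumulants to tails follows Saulis and Statulevičius (1991). The new ingredient is Theorem 2.1, which controls cumulants of growing order by balancing the size of each diagram against the number of diagrams of its type.

Section 2 states the results, Section 3 shows that they are sharp, and Section 4 concludes. Proofs are in the Appendix.

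## 2. Null Distribution and Testing Procedure

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. in $\mathbb R^p\times\mathbb R^q$, with $n\ge4$. We work under $H_0:X\perp Y$. Write $\bar\Phi=1-\Phi$ for the normal tail, $\kappa_r$ for the $r$th cumulant, and $(n)_j=n!/(n-j)!$. Constants $c,C>0$ are absolute unless stated otherwise.

### 2.1. The statistic and its three norms

Map each coordinate into $[0,1)$, either by its known continuous distribution function or by its rank $\#\{j:X_j^{(r)}<X_i^{(r)}\}/n$. Code the first $K$ binary digits as signs. Let $\vec A_i$ list the $2^{pK}-1$ nonempty products of the digits of $X_i$, and define $\vec B_i$ from $Y_i$ in the same way.

Let $\mathcal F$ be generated by the two unordered samples. Number each sample separately in lexicographic order, breaking ties at random. Then $X_i$ is observed with $Y_{\pi(i)}$, where $\pi$ is a uniform permutation given $\mathcal F$. The depth $K$ and the symmetric weight matrices $W_A,W_B$ may depend on $\mathcal F$. Probabilities are conditional on $\mathcal F$ unless stated otherwise. Limits are taken along any sequence of samples satisfying the hypotheses.

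Put $g_{ij}=\vec A_i^\top W_A\vec A_j$ for $i\ne j$, and $g_{ii}=0$. With a dot denoting summation, set $\tilde a_{ii}=0$ and
$$
\tilde a_{ij}=g_{ij}-\frac{g_{i\cdot}+g_{j\cdot}}{n-2}+\frac{g_{\cdot\cdot}}{(n-1)(n-2)}\quad(i\ne j),\qquad a=\tilde a/\|\tilde a\|_F .
$$
Define $\tilde b$ and $b$ likewise from the $\vec B_i$. These matrices have zero row sums.

The statistic $T_n^{(W)}$ of Yang et al., normalized as in their Appendix B.2, equals $\sum\tilde a_{ij}\tilde b_{\pi(i)\pi(j)}/\{n(n-3)\}$ (Song et al., 2012; Székely and Rizzo, 2014). The same identity applies to their variance estimator. The standardized statistic is therefore
$$
Z_n=\sqrt{n(n-1)/2}\,\sum_{i,j}a_{ij}b_{\pi(i)\pi(j)} .
$$
We set $Z_n=0$ if $\tilde a$ or $\tilde b$ vanishes. Otherwise define
$$
\rho=\|a\|_{\rm op}\|b\|_{\rm op},\qquad
\beta^2=n\max_i\sum_ja_{ij}^2\,\max_i\sum_jb_{ij}^2,\qquad
m=n\max|a_{ij}|\max|b_{ij}|,
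$$
$$
\Delta=\min(\rho^{-1},\beta^{-1/2},m^{-1/3}),\qquad \Delta_0=\min(\rho^{-1/3},\beta^{-1/2},m^{-1/3}).
$$
Since $\rho\le1$ and $\beta^2\ge1/n$, we have $\Delta_0\le\Delta\le n^{1/4}$.

Let $\tau_r=\operatorname{tr}(a^r)\operatorname{tr}(b^r)$, so that $\tau_2=1$ and $|\tau_r|\le\rho^{r-2}$. The quantity $\tau_4$ is the sample version of the product of the two trace ratios of Yang et al. Our reference variable is
$$
Q=2^{-1/2}\sum_{i,j}\lambda_i(a)\lambda_j(b)(G_{ij}^2-1),
$$
where the $\lambda_i$ are eigenvalues and the $G_{ij}$ are independent standard normals. It has $\kappa_r(Q)=2^{r/2-1}(r-1)!\,\tau_r$ for $r\ge2$.

### 2.2. Cumulants and tail probabilities

**Theorem 2.1.** *If $\Delta\ge C$, then $\mathbb EZ_n=0$ and*
$$
|\kappa_r(Z_n)-\kappa_r(Q)|\le r!\,(C/\Delta)^r,\qquad 2\le r\le\Delta^2 .
$$

The proof is in Appendix A.1. In particular, $Z_n\Rightarrow\mathcal N(0,1)$ whenever $\Delta\to\infty$. The next theorem, proved in Appendix A.2, extends this to the tails.

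**Theorem 2.2.** *Let $H(x)=|\tau_3|x^3+\tau_4x^4$. For all $n,p,q,K,W_A,W_B$ and $1\le x\le c\Delta$,*
$$
\left|\frac{\mathbb P(Z_n>x)}{\mathbb P(Q>x)}-1\right|\le\frac{Cx}{\Delta},\tag{1}
$$
$$
\left|\log\frac{\mathbb P(Z_n>x)}{\bar\Phi(x)}-\frac{\sqrt2}{3}\tau_3x^3-\frac12\tau_4x^4\right|\le\frac{Cx}{\Delta}\{1+H(x)\}.\tag{2}
$$
*If $2\le x_n=o(\Delta)$, then*
$$
\sup_{1\le x\le x_n}\left|\frac{\mathbb P(Z_n>x)}{\bar\Phi(x)}-1\right|\to0\tag{3}
$$
*holds if and only if $H(x_n)\to0$. In particular, (3) holds when $x_n=o(\Delta_0)$.*

**CoBET.** Identity weights give $g_{ij}=2^{pK}\mathbf 1\{i,j\text{ share a dyadic cell}\}-1$ for $i\neq j$. Put $D_X=2^{pK}$, $D_Y=2^{qK}$ and $D=D_XD_Y$. Fix a constant $C_*$. Call the samples *balanced at depth $K$* if each $X$-cell contains at most $C_*n/D_X$ points and each $Y$-cell at most $C_*n/D_Y$.

For continuous marginals, balance is automatic with ranks when $p=q=1$ and $2^K\le n$. For fixed $p,q$ and bounded copula densities, it holds with probability tending to one when $\max(D_X,D_Y)=o(n/\log n)$. This fact and the next theorem are proved in Appendix A.3.

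**Theorem 2.3.** *Consider CoBET on balanced samples, with $\min(D_X,D_Y)\to\infty$, $\max(D_X,D_Y)\le n/4$ and $D=o(n^2)$. Put*
$$
x_*=\min(D,\,n^2/D)^{1/6}.
$$
*Then $\Delta_0\asymp x_*$, and (3) holds if and only if $x_n=o(x_*)$.*

Normal calibration thus reaches furthest when $D\asymp n$. It is then accurate for p-values as small as $\exp\{-o(n^{1/3})\}$.

### 2.3. Data-driven weights and depth

Consider $N=N_n\to\infty$ candidate choices of $(K,W_A,W_B)$, with matrices $a_j,b_j$ and statistics $Z_{n,j}$. Let $\Delta_0$ now denote its minimum over the candidates, and put $R_{jj'}=\operatorname{tr}(a_ja_{j'})\operatorname{tr}(b_jb_{j'})$. We use a correlation condition in the style of Berman (1964).

**(B)** There is a constant $R_0\in(0,1)$ with $|R_{jj'}|\le R_0$ for $j\ne j'$. For some $\epsilon_n\to0$, each $j$ has at most $N^{o(1)}$ indices $j'$ with $|R_{jj'}|>\epsilon_n/\log N$.

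**Theorem 2.4.** *Assume (B) and $\log N=o(\Delta_0^2)$. If $N\bar\Phi(x_n)\to\lambda\in(0,\infty)$, then $\#\{j:Z_{n,j}>x_n\}$ converges in law to a Poisson variable with mean $\lambda$. In particular,*
$$
\mathbb P\Big(\max_{j\le N}Z_{n,j}\le x_n\Big)\to e^{-\lambda}.
$$

Without (B), Theorem 2.2 still shows that the normal Bonferroni threshold has asymptotic level at most $\alpha$. For selection of the CoBET depth, balance is enough. The result is an analogue of the theorem of Darling and Erdős (1956).

**Theorem 2.5.** *Let $K_n\to\infty$ with $2^{\max(p,q)K_n}\le n$, and let the samples be balanced at depth $K_n$. Write $Z_{n,K}$ for CoBET at depth $K$. If $K_n\bar\Phi(x_n)\to\lambda\in(0,\infty)$, then*
$$
\mathbb P\Big(\max_{1\le K\le K_n}Z_{n,K}\le x_n\Big)\to e^{-\lambda}.
$$

Both theorems are proved in Appendix A.4. Comparing the best depth with the usual critical value $z_{1-\alpha}$ gives a type I error tending to one. The critical value $\bar\Phi^{-1}\{-\log(1-\alpha)/K_n\}$ gives asymptotic level exactly $\alpha$, without permutation or sample splitting.

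## 3. Sharpness of the Results

### 3.1. The depth cannot be arbitrary

Probabilities in this subsection are unconditional. Take $p=q=1$, known uniform marginals, identity weights and $D_X/n\to\infty$. Both feature covariances are identity matrices, so the trace conditions of Yang et al. hold. The standard deviation of $T_n=T_{1n}-2T_{2n}+T_{3n}$ is of order $D_X/n\to\infty$.

Adding one to each kernel leaves $T_n$ unchanged. After this change, $T_{1n}=0$ unless two points share a joint cell, which has probability at most $n^2/D_X^2$. The terms $T_{2n},T_{3n}$ are nonnegative with mean one. Hence $T_n/\sqrt{\operatorname{Var}T_n}\to0$ in probability, and their Theorem 2.4 needs a further hypothesis.

Theorem 2.1 recovers their conclusion under such a hypothesis. Scale the population-centered kernel to have second moment one. Let $L_A$ be its sup norm and $\theta_A$ its trace ratio, and define $L_B,\theta_B$ likewise. Suppose $\theta_A\theta_B\to0$ and $L_AL_B=o(\sqrt n)$.

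The off-diagonal kernel matrix $\bar g$ has $\|\bar g\|_F^2=n^2\{1+o_P(1)\}$ by Chebyshev's inequality, and $\mathbb E\operatorname{tr}\bar g^4\le n^4\theta_A+2n^3L_A^2$. Its entries above the diagonal are uncorrelated, so centering changes it by $O_P(\sqrt n)$ in Frobenius norm. Thus $\|a\|_{\rm op}^4=O_P(\theta_A+L_A^2/n)$ and $\max|a_{ij}|=O_P(L_A/n)$. It follows that $\Delta\to\infty$ in probability.

### 3.2. The range and the number of candidates

**Proposition 3.1.**

*(i) For each of $\rho^{-1/3}$, $\beta^{-1/2}$ and $m^{-1/3}$, there is a sequence of tests for which this term tends to infinity, the other two are of larger order, and (3) fails at $x_n=\varepsilon\Delta_0$ for every $\varepsilon>0$.*

*(ii) Theorem 2.4 is false if $o(\Delta_0^2)$ is replaced by $O(\Delta_0^2)$.*

The examples are given in Appendix A.5.

## 4. Conclusion

Three sample norms give the range in which a binary expansion statistic has normal tails, and none of their exponents in $\Delta_0$ can be improved. The same quantity determines how many weights can be searched under Theorem 2.4. We do not claim that the error $x/\Delta$ in (1), or the term $\rho^{-1}$ in $\Delta$, is optimal. Like the original limit theorem, our results do not cover statistics whose effective rank stays bounded.

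# A. Detailed Proofs

## A.1. Proof of Theorem 2.1

We prove a version that also covers linear combinations of statistics. Give $\Omega=[n]^2$ the uniform measure $\mu$ of total mass $n$. Let $C\le\Delta\le n^{1/4}$. Call a symmetric kernel $h$ on $\Omega$ *admissible* if:

- $h((i,k),(j,l))=0$ whenever $i=j$ or $k=l$;
- its sum over any one of the four indices is zero;
- on $L^2(\mu)$,
$$
\|h\|_{\rm HS}\le1,\quad\|h\|_{\rm op}\le\Delta^{-1},\quad\max_\omega\|h(\omega,\cdot)\|_2\le\Delta^{-2},\quad\|h\|_\infty\le\Delta^{-3}.
$$

Put $S=\sum_{i,j}h((i,\pi(i)),(j,\pi(j)))$.

**Proposition A.1.** *For admissible $h$, we have $\mathbb ES=0$ and*
$$
|\kappa_r(S)-2^{r-1}(r-1)!\operatorname{tr}h^r|\le r!(C/\Delta)^r,\qquad2\le r\le\Delta^2 .
$$

**Step 1: Expansion of the moments.** Regard the $r$ factors of $S^r$ as labeled edges, each with two half-edges. A *configuration* consists of a partition $\mathcal P$ of the $2r$ half-edges and two permutations $\sigma,\sigma'$ of its blocks. Its weight is
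$$
w=\operatorname{sgn}(\sigma\sigma')\,n^{-|\mathcal P|}\sum_{i\circ\sigma=i,\ k\circ\sigma'=k}\ \prod_{e=1}^rh(\omega_{e,1},\omega_{e,2}).
$$
Here $i,k:\mathcal P\to[n]$, and a half-edge in block $B$ carries the point $\omega=(i_B,k_B)$.

Expand $S^r$ according to which indices coincide. If $i:\mathcal P\to[n]$ is injective, then $\pi\circ i$ is a uniform injection. Moreover,
$$
\mathbf 1\{i\text{ injective}\}=\det(\mathbf 1\{i_B=i_{B'}\})=\sum_\sigma\operatorname{sgn}(\sigma)\mathbf 1\{i\circ\sigma=i\}.
$$
Let $\zeta=n/\Gamma$, where $\Gamma\sim\mathrm{Gamma}(n+1,1)$. Then $\mathbb E\zeta^j=n^j/(n)_j$ for $j\le n$. Hence, for $2r\le n$,
$$
\mathbb ES^r=\mathbb E\mathcal M_r(\zeta),\qquad\mathcal M_r(z)=\sum_{\text{configurations}}z^{|\mathcal P|}w.\tag{4}
$$

Each orbit of $\langle\sigma,\sigma'\rangle$ gathers a set of half-edges into a vertex. This defines a multigraph $G$, possibly with loops. Let $\mathcal C_r(z)$ be the part of $\mathcal M_r(z)$ with $G$ connected. Weights factor over components, so as formal power series,
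$$
\sum_{r\ge0}\mathcal M_r(z)\frac{t^r}{r!}=\exp\sum_{r\ge1}\mathcal C_r(z)\frac{t^r}{r!}.\tag{5}
$$

A weight vanishes if some summation index occurs on only one half-edge. So every vertex may be assumed to have degree at least two. At a vertex of degree two, only two choices survive: a single block, or two blocks exchanged by both permutations. Together they give integration against $(z+z^2/n)\mu$. Thus $\mathcal C_1=0$, and the graphs that are cycles contribute
$$
2^{r-1}(r-1)!\,(z+z^2/n)^r\operatorname{tr}h^r\tag{6}
$$
to $\mathcal C_r(z)$.

**Step 2: Weights as integrals.** Suppose a vertex $v$ contains $k_v$ blocks, on which $\sigma$ and $\sigma'$ have $o_v$ cycles in total. The bipartite graph with these cycles as nodes and these blocks as edges is connected. Therefore $\gamma_v=k_v+1-o_v\ge0$. Give $\Omega_v=[n]^{o_v}$ the uniform measure of mass $n$. Then
$$
|w|=|I|\prod_vn^{-\gamma_v},
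$$
where $I$ is the integral over $\prod_v\Omega_v$ of the product of the edge kernels.

Each half-edge at $v$ defines a measure-preserving map $\Omega_v\to\Omega$. An edge between distinct vertices therefore carries a kernel satisfying the same four norm bounds as $h$. A loop either vanishes or involves four distinct coordinates of $\Omega_v$. In the latter case its $L^2$ norm is at most $n^{-1/2}\le\Delta^{-2}$, and its sup norm is at most $\Delta^{-3}$.

**Step 3: The size of one diagram.** Let $G$ be connected, with minimum degree at least two, and not a cycle. Suppose it has $V$ vertices, and put $\chi=r-V+1$.

Deleting the bridges splits $G$ into pieces, which the bridges join into a tree. Let $\ell$ be the number of leaves of this tree, with $\ell=0$ if there is no bridge, and put $\ell_+=\max(\ell,2)$. Every leaf piece contains a cycle or a loop, and $G$ is not a cycle, so $\chi\ge\ell_+$. We claim that
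$$
|I|\le\Delta^{-r-2(\chi-\ell_+)}.\tag{7}
$$

Mark one edge in each leaf piece, or any two edges if $\ell=0$. Form the line graph of $G$, and add a node $*$ adjacent to the marked edges. The resulting graph is 2-connected:

- deleting $*$ leaves the line graph;
- deleting a non-bridge leaves $G$ connected, with a marked edge remaining;
- deleting a bridge leaves two connected parts, each with a marked edge.

By Lempel et al. (1967), the nodes of a 2-connected graph can be ordered with any two given adjacent nodes first and last, so that every other node has both an earlier and a later neighbor. Put a marked edge first and $*$ last. Every unmarked edge of $G$ then meets both an earlier and a later edge.

Say that an edge *opens* a vertex if it is the first edge there, and *closes* it if it is the last. No edge does both at the same vertex, since $G$ is connected, has minimum degree at least two, and has $r\ge2$. Multiply the kernels in order, integrating out each vertex when it closes. Track the $L^2$ norm of the partial result as a function of the open vertices. Each edge multiplies this norm by at most the following factor.

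| Action of the edge | Norm used | Factor |
|---|---|---|
| No opening or closing | sup norm | $\Delta^{-3}$ |
| Exactly one opening or closing | row norm, or $L^2$ norm of a loop | $\Delta^{-2}$ |
| One opening and one closing | operator norm | $\Delta^{-1}$ |
| Two openings or two closings | Hilbert–Schmidt norm | $1$ |

In the second and fourth rows, openings use Fubini's theorem and closings use Cauchy–Schwarz. Only marked edges can fall in the fourth row. There are $2V$ openings and closings in total, so
$$
|I|\le\Delta^{2V-3r+\ell_+}=\Delta^{-r-2\chi+2+\ell_+}.
$$
Since $\ell_+\ge2$, this proves (7).

**Step 4: Counting at a vertex.** Fix $k\le n$ blocks. Summing over transitive pairs $(\sigma,\sigma')$ gives
$$
\sum n^{-\gamma}\le\sum k^{-\gamma}\le k^{-k-1}\Big(\sum_\sigma k^{\operatorname{cyc}(\sigma)}\Big)^2=k^{-k-1}\{k(k+1)\cdots(2k-1)\}^2\le16^kk!.
$$
A set of $d$ half-edges has at most $\frac{d!}{k!}\binom{d-1}{k-1}$ partitions into $k$ blocks. The total at a vertex of degree $d$ is therefore at most $17^dd!\le34^d(d-1)!$.

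The factor $(d-1)!$ counts cyclic orders at the vertex. Up to a factor $34^{2r}$, it thus remains to count permutations $\theta$ of the half-edges, with the cycles of $\theta$ read as vertices.

**Step 5: Counting diagrams.** We show that at most $50^rr!\,r^{\chi-\ell}$ permutations $\theta$ give a graph as in Step 3 with given $(\chi,\ell)$.

Choose a spanning tree, and let $\iota$ exchange the two halves of each tree edge. Each of these transpositions merges two cycles, so $\theta\iota$ is a single cycle. List the half-edges along it. Removing one tree transposition cuts this cycle into two arcs, which consist of the half-edges on the two sides of that tree edge. Consequently the tree edges form a noncrossing pairing, and the leaf pieces occupy disjoint arcs.

Select one non-tree edge in each leaf piece. These $\ell$ edges also form a noncrossing pairing. A noncrossing pairing is determined by its sets of left and right endpoints, so one word of length $2r$ in five letters records both pairings. The remaining $2(\chi-\ell)$ positions can be paired in at most $r^{\chi-\ell}$ ways. There are $2^rr!$ ways to label and orient the edges. These data determine $\theta\iota$ and $\iota$, hence $\theta$, which proves the count.

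Now multiply the count by (7), use $r\le\Delta^2$ and $\ell_+-\ell\le2$, and sum over $\chi,\ell\le r$. We obtain
$$
\big|\mathcal C_r(z)-2^{r-1}(r-1)!(z+z^2/n)^r\operatorname{tr}h^r\big|\le r!(C/\Delta)^r,\qquad|z|\le3.\tag{8}
$$

**Step 6: Averaging over $\zeta$.** Let $s=\lfloor\Delta^2\rfloor$ and $F(z,t)=\sum_{r=2}^s\mathcal C_r(z)t^r/r!$. Since $|\operatorname{tr}h^r|\le\Delta^{2-r}$, (8) gives $|F|\le C|t|^2$ for $|z|\le3$ and complex $|t|\le c\Delta$. By Cauchy's estimate,
$$
|F(z,t)-F(1,t)|\le C|t|^2|z-1|,\qquad|z-1|\le1 .
$$
We have $\zeta-1=\zeta(n-\Gamma)/n$. For $2j\le n$, we also have $\|\zeta\|_{2j}\le e$, and Bernstein's inequality gives $\|\Gamma-n\|_{2j}\le C\sqrt{jn}$. Thus $|\mathbb E(\zeta-1)^j|\le(C_1\sqrt{j/n})^j$ for $1\le j\le2s$.

With brackets denoting a Taylor coefficient, define
$$
\Xi(t)=\sum_{j=0}^{2s}\mathbb E(\zeta-1)^j\,[(z-1)^j]\,e^{F(z,t)-F(1,t)} .
$$
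Estimate the $j$th coefficient on the circle of radius $2C_1\sqrt{j/n}\le1$. Because $\Delta^2\le\sqrt n$, for small $c$ and $|t|\le c\Delta$,
$$
|\Xi(t)-1|\le\sum_{j\ge1}2^{-j}\big(e^{Cc^2\sqrt j}-1\big)\le\tfrac12 .
$$

The polynomial $\mathcal M_r$ has degree at most $2r$. By (4) and (5), the functions $e^{F(1,t)}\Xi(t)$ and $\mathbb Ee^{tS}$ therefore agree through order $t^s$. Cauchy's estimate for $\log\Xi$ gives $|\kappa_r(S)-\mathcal C_r(1)|\le r!(c\Delta)^{-r}$. Finally, replacing $(1+1/n)^r$ by one in (6) costs at most $r!C^rn^{-1}\Delta^{2-r}$. This proves Proposition A.1.

**Step 7: Conclusion.** The kernel $h=na_{ij}b_{kl}$ has the four norms $1,\rho,\beta,m$, and $\operatorname{tr}h^r=\tau_r$. Also $Z_n=\sqrt{(1-1/n)/2}\,S$. The factor $1-1/n$ is absorbed as in the last step, and Theorem 2.1 follows. $\square$

**Remarks for Theorem 2.1.** Admissible kernels form a symmetric convex set. If $\|h\|_{\rm op}\le\Delta_0^{-3}$, then $|\operatorname{tr}h^r|\le\Delta_0^{-r}$ for $r\ge3$. Let $Z$ be a vector of $d$ candidate statistics, with matrix $R=(R_{jj'})$ as in Section 2.3. For large $\Delta_0$ and every unit $u\in\mathbb R^d$, Proposition A.1 gives
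$$
|\kappa_r(u\cdot Z)-\mathbf 1\{r=2\}u^\top Ru|\le r!(C_d/\Delta_0)^r,\qquad2\le r\le\Delta_0^2.\tag{9}
$$

## A.2. Proof of Theorem 2.2

The following lemma is a multivariate form of a classical argument (Saulis and Statulevičius, 1991, Chapter 2).

**Lemma A.2.** *Let $\Delta$ be large, and let $s$ be the largest even integer at most $\Delta^2$. Let $U\in\mathbb R^d$ be centered, with $|\kappa_r(u\cdot U)|\le r!C_0^r\Delta^{2-r}$ for unit $u$ and $2\le r\le s$. Put $\Psi(t)=\sum_{r=2}^s\kappa_r(t\cdot U)/r!$. The following hold with constants depending only on $d$ and $C_0$.*

*(i) For some $M\ge1$, we have $\mathbb P(|U|>M\Delta)\le e^{-2s}$ and*
$$
\Lambda(t):=\mathbb E[e^{t\cdot U};|U|\le M\Delta]=e^{\Psi(t)}+O(e^{-s}),\qquad t\in\mathbb C^d,\ |t|\le c\Delta .
$$

*(ii) If $\|\operatorname{Cov}U-I\|\le\epsilon\le c$ and $1\le x\le c\Delta$, then*
$$
\mathbb P(\min_jU_j>x)=\bar\Phi(x)^de^{L(x)}\{1+O(\epsilon+x/\Delta)\},
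$$
*where $L(x)=\min_{t\in[x/2,2x]^d}\{\tfrac12|t-x\mathbf 1|^2+\Psi(t)-\tfrac12|t|^2\}$.*

**Step 1: Truncation.** By polarization, the cumulant bound extends to complex unit vectors with a larger constant. So $|\Psi(t)|\le C|t|^2$ for $|t|\le c_1\Delta$. Cauchy's estimate for $e^\Psi$ then gives $\mathbb E|U|^s\le(e^{-2}M\Delta)^s$ for a suitable $M$. Therefore
$$
\mathbb E[|U|^r;|U|>M\Delta]\le(M\Delta)^re^{-2s},\qquad0\le r\le s.
$$
The polynomial $P(t)=\sum_{r<s}\mathbb E(t\cdot U)^r/r!$ is a Taylor polynomial of $e^\Psi$. For $|t|\le c\Delta$,
$$
|e^\Psi-P|\le2(c/c_1)^se^{Cs},\qquad|\Lambda-P|\le e^{cM\Delta^2}\{(cM\Delta^2)^s/s!+e^{-2s}\}.
$$
Both are $O(e^{-s})$ for small $c$. This proves (i).

**Step 2: Tilting.** Put $\eta=\epsilon+x/\Delta$. The Hessian of $\Psi$ is $I+O(\epsilon+|t|/\Delta)$. Hence $t\mapsto x\mathbf 1+t-\nabla\Psi(t)$ is a contraction of $[x/2,2x]^d$. Its fixed point $t$ satisfies $\nabla\Psi(t)=x\mathbf 1$ and $t_j=x\{1+O(\eta)\}$. By convexity, $t$ attains the minimum defining $L(x)$, and $\Psi(t)\ge0$.

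Define a positive measure $\nu$ by
$$
\int f\,d\nu=\mathbb E[f(U-x\mathbf 1)e^{t\cdot U-\Psi(t)};|U|\le M\Delta].
$$
Let $T=c'\Delta$ with $c'$ small. By (i), on $[-T,T]^d$ the Fourier transform of $\nu$ is
$$
\exp\big[-\tfrac12|u|^2\{1+O(\eta+|u|/\Delta)\}\big]+O(e^{-s}).
$$
Its $L^1$ distance from $e^{-|u|^2/2}$ on this cube is $O(\eta)$. Let $G$ be a standard normal vector. For continuous integrable $f$ with spectrum in the cube, Fourier inversion gives
$$
\Big|\int f\,d\nu-\mathbb Ef(G)\Big|\le C\eta\|f\|_1.\tag{10}
$$

**Step 3: Removing the tilt.** The indicator of a bounded interval lies between two continuous integrable functions with spectrum in $[-T,T]$, whose difference has integral $4\pi/T$. These are Selberg's functions; see Vaaler (1985). Average them over the intervals $(0,v)$, with $v$ exponential of rate $t_j$. This gives functions with the same properties such that
$$
f_j^-(y)\le f_j(y):=e^{-t_jy}\mathbf 1\{y>0\}\le f_j^+(y).
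$$
The tensor product $f=\prod_jf_j$ lies between
$$
f^+=\prod_jf_j^+\qquad\text{and}\qquad f^-=f^+-\sum_j(f_j^+-f_j^-)\prod_{i\ne j}f_i^+ .
$$
We have $\|f^\pm\|_1\le Cx^{-d}$ and $\|f^+-f^-\|_1\le Cx^{1-d}/\Delta$.

Put $J(y)=e^{y^2/2}\bar\Phi(y)$. For $y\ge1/2$, $J(y)\asymp1/y$ and $J'(y)=O(y^{-2})$. By (10),
$$
\int f\,d\nu=\prod_jJ(t_j)+O(\eta x^{-d})=J(x)^d\{1+O(\eta)\}.
$$
The probability in (ii) equals $e^{\Psi(t)-x\sum t_j}\int f\,d\nu+O(e^{-2s})$. The first term is at least $e^{-Cx^2}\ge e^{-s}$, so (ii) follows.

**Step 4: Application to $Z_n$ and $Q$.** Apply the lemma to both variables, with $d=1$ and $\epsilon=O(\Delta^{-2})$. By Theorem 2.1, their functions $\Psi$ differ by $O(x^2/\Delta^2)$ on $[x/2,2x]$. So do their values of $L(x)$, which proves (1).

For $Q$, put $\psi(t)=\Psi(t)-t^2/2=\sum_{r=3}^s(\sqrt2t)^r\tau_r/(2r)$. For $r\ge4$ we have $|\tau_r|\le\tau_4\rho^{r-4}$. Hence $|\psi'|\le CH(x)/x$ on $[x/2,2x]$. Using also $H(x)\le C\rho x^3$, we get
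$$
L(x)=\psi(x)+O\{H(x)^2/x^2\}=\tfrac{\sqrt2}3\tau_3x^3+\tfrac12\tau_4x^4+O\{\rho xH(x)\}.
$$
This proves (2), and with it the sufficiency statements for (3).

Conversely, assume (3), and apply (2) at $x_n$ and at $x_n/2$. Two linearly independent combinations of $\tau_3x_n^3$ and $\tau_4x_n^4$ are then $o\{1+H(x_n)\}$. Hence $H(x_n)\to0$. $\square$

## A.3. Proof of Theorem 2.3

**Lemma A.3.** *If $x_n\to\infty$, $x_n\le\Delta_0$ and (3) holds, then $\kappa_r(Z_n)x_n^r\to0$ for each fixed $r\ge3$.*

*Proof.* Apply Lemma A.2(i) with $x_n$ in place of $\Delta$. By (9), the polynomials $E_n(\theta)=\Psi(\theta x_n)-\theta^2x_n^2/2$ are uniformly bounded on a fixed disc.

Fix a small $\theta>0$ and put $t=\theta x_n$. The event $\{Z_n\le1\}$ contributes at most $e^t$ to $\Lambda(t)$. The event $\{Z_n>x_n\}$ contributes at most $e^{-tx_n}\Lambda(2t)\to0$. By (3) and integration by parts, the rest contributes $\{1+o(1)\}e^{t^2/2}$. Thus $E_n(\theta)\to0$ for all small $\theta>0$. By Vitali's theorem, each coefficient of $E_n$ tends to zero. $\square$

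**Step 1: Norms for CoBET.** Constants may now depend on $C_*$. Write $k=D_X$, and let $N_1,\dots,N_k$ be the cell counts. Centering removes constants and normalization removes scale. We may therefore take $g_{ij}$ to be the indicator that $i\ne j$ share a cell.

Balance and Cauchy–Schwarz give
$$
g_{i\cdot}\le Cn/k,\qquad g_{\cdot\cdot}=\sum_uN_u^2-n\asymp n^2/k,\qquad\max|\tilde a_{ij}-g_{ij}|\le C/k .
$$
For large $k$ it follows that $\|\tilde a\|_F\asymp n/\sqrt k$, and
$$
\|a\|_{\rm op}\le Ck^{-1/2},\qquad\max_i\sum_ja_{ij}^2\le C/n,\qquad\max|a_{ij}|\le C\sqrt k/n .
$$
The same bounds hold for $b$ with $D_Y$. Thus $\rho\le CD^{-1/2}$, $\beta\le Cn^{-1/2}$ and $m\le C\sqrt D/n$. This gives $\Delta_0\ge cx_*$, and sufficiency follows from Theorem 2.2.

**Step 2: Low moments.** For $h=na_{ij}b_{kl}$, formula (4) reads
$$
\mathbb ES^r=n^r\sum_{\mathcal P,\sigma,\sigma'}\frac{\operatorname{sgn}(\sigma\sigma')}{(n)_{|\mathcal P|}}\,t(G_\sigma,a)\,t(G_{\sigma'},b).\tag{11}
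$$
Here $G_\sigma$ has the cycles of $\sigma$ as vertices, so it has at most $|\mathcal P|$ vertices. The quantity $t(G,a)$ is the sum, over all labelings of the vertices by $[n]$, of the product of $a$ along the edges. It vanishes if $G$ has a loop or a vertex of degree one.

For $r=2$ only double edges remain, and $\mathbb ES^2=2+O(1/n)$. For $r=3$ only triangles and triple edges remain, arising from 8 and 4 partitions respectively. Their values are $\operatorname{tr}a^3$ and $s_a=\sum a_{ij}^3$, both at most one in absolute value. Terms with $|\mathcal P|\ge4$ are $O(1/n)$. Therefore
$$
\mathbb ES^3=8\tau_3+4ns_as_b+O(n^{-1}+|s_a|+|s_b|).
$$

**Step 3: Necessity.** By Step 1,
$$
\sum\tilde a_{ij}^3=g_{\cdot\cdot}\{1+O(1/k)\}+O(n^2/k^3),
$$
so $s_a\asymp\sqrt k/n$. Expanding the cube of $\tilde a=g+(\tilde a-g)$ gives $\operatorname{tr}\tilde a^3=\operatorname{tr}g^3+O(n^3/k^3)$. By convexity and $k\le n/4$,
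$$
\operatorname{tr}g^3=\sum_uN_u(N_u-1)(N_u-2)\ge k(n/k-2)^3\ge n^3/(8k^2).
$$
Hence $\operatorname{tr}a^3\ge ck^{-1/2}$. Combining these estimates with those for $b$,
$$
\kappa_3(Z_n)\ge c(D^{-1/2}+\sqrt D/n)\ge cx_*^{-3}.
$$
By (9), this implies $\Delta_0\le Cx_*$. If (3) held along a subsequence with $x_n\ge\varepsilon x_*$, Lemma A.3 applied at $\min(x_n,\Delta_0)$ would give $\kappa_3(Z_n)x_*^3\to0$, a contradiction. $\square$

**Remarks for Theorem 2.3.** Fix $p$, let the copula density of $X$ be at most $C_2$, and let $k=o(n/\log n)$. By Chernoff's bound, the following two events have probability tending to one:

- every true dyadic cell contains at most $2C_2n/k$ points;
- every true marginal dyadic interval contains at least $n2^{-K}/2$ points.

A dyadic interval of ranks consists of at most $n2^{-K}+1$ consecutive observations, so it then meets at most four true intervals. Each rank cell therefore contains at most $2\cdot4^pC_2n/k$ points. The same argument applies to $Y$, which gives balance.

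## A.4. Proofs of Theorems 2.4 and 2.5

**Step 1: Weakly correlated tuples.** Write $x=x_n$. Then $x^2\sim2\log N$ and $x=o(\Delta_0)$. Fix $d$, and apply Lemma A.2, with $\Delta_0$ in place of $\Delta$, to any $d$ distinct candidates. By (9), uniformly over the candidates,
$$
\Psi(t)=\tfrac12t^\top Rt+o(1)\qquad\text{for }|t|=O(x).
$$
Link $j$ and $j'$ if $|R_{jj'}|>\epsilon_n/\log N$. For a tuple with no links, $L(x)=o(1)$. All its statistics therefore exceed $x$ with probability $\{1+o(1)\}\bar\Phi(x)^d$. By (B), there are $\{1+o(1)\}N^d$ such ordered tuples.

**Step 2: The remaining tuples.** At most $N^{f+o(1)}$ tuples have a link graph with $f<d$ components. In such a tuple, choose two indices from one component and one index from each of the others. Set $t_j=x/(1+R_0)$ for the first two, $t_j=x$ for the other chosen indices, and $t_j=0$ elsewhere.

By Markov's inequality and Lemma A.2(i), the probability that all statistics in the tuple exceed $x$ is at most
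$$
\exp\Big\{-\frac{(f-1)x^2}2-\frac{x^2}{1+R_0}+o(1)\Big\}+O(e^{-s}).
$$
These tuples contribute at most $N^{1-2/(1+R_0)+o(1)}+O(N^de^{-s})\to0$ in total. The $d$th factorial moment of the number of exceedances thus tends to $\lambda^d$ for every $d$. This proves Theorem 2.4.

**Step 3: Discarding depths.** For Theorem 2.5, let $e_K=2^{pK}\sum_u(N_u/n)^2$, where the $N_u$ are the $X$-cell counts at depth $K$. By Cauchy–Schwarz and balance, $1\le e_K\le e_{K+1}\le C_*$ for $K<K_n$.

Put $j_n=\lceil\sqrt{\log K_n}\rceil$. Discard the first $j_n$ depths, the last $j_n$ depths, and the boundedly many depths with $e_{K+1}>\frac32e_K$. Each statistic has bounded second moment by (11). So the probability that some discarded statistic exceeds $x_n$ is $O(j_n/x_n^2)\to0$.

There remain $N\sim K_n$ depths. At each of them, Step 1 of Appendix A.3 gives $\Delta_0^2\ge c\,2^{2j_n/3}$, which is of larger order than $\log N$.

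**Step 4: Correlation between depths.** Let $K\le K'$ be retained. The matrix $\tilde a_K$ has zero diagonal and zero row sums. Its entries equal $1+o(1)$ on the support of $g^{(K')}$. Hence
$$
\operatorname{tr}(\tilde a_K\tilde a_{K'})=\operatorname{tr}(\tilde a_Kg^{(K')})=\{1+o(1)\}g^{(K')}_{\cdot\cdot}.
$$
Also $g^{(K)}_{\cdot\cdot}=n^22^{-pK}e_K-n$ is nonincreasing in $K$, and the term $-n$ is negligible at retained depths. For retained $K<K'$, it follows that
$$
R_{KK'}^2\le\{\operatorname{tr}(a_Ka_{K'})\}^2\le\{1+o(1)\}\min\{3/4,\;C_*2^{-(K'-K)}\}.
$$
Condition (B) thus holds with $\epsilon_n=1/\log N$, and Theorem 2.4 applies. $\square$

## A.5. Proof of Proposition 3.1

**Step 1: The operator and entry norms.** Use rank CoBET with $p=q=1$, in the setting of Theorem 2.3. If $D=o(n)$, the norm bounds in Appendix A.3 show that $\beta^{-1/2}$ and $m^{-1/3}$ are of larger order than $x_*$. If $D/n\to\infty$, the same holds for $\rho^{-1/3}$ and $\beta^{-1/2}$. In each case the remaining term equals $\Delta_0\asymp x_*$, and Theorem 2.3 gives the failure of (3).

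**Step 2: The row norm.** Let $n_0\equiv1\pmod4$ be prime, and let $n=\lceil n_0^{3/2}\rceil$. Let $P$ be the $n_0\times n_0$ matrix of Legendre symbols of $i-j$. It is symmetric, has zero diagonal and zero row sums, and satisfies $P^2=n_0I-\mathbf 1\mathbf 1^\top$. Let $a=b$ be $P/\|P\|_F$, padded with zeros to order $n$.

These matrices arise from positive semidefinite weights. Indeed, for scalar ranks and $2^K>n$, the vectors $\vec A_i$ are linearly independent. We can therefore choose $W_A\succeq0$ to give the Gram matrix $a+I$.

Here $\rho\sim n_0^{-1}$, while $\beta^2\sim m\sim n_0^{-1/2}$. So $\Delta_0=\beta^{-1/2}\sim n_0^{1/8}$, and the other two terms are of larger order. For $r=4$, the graphs that contribute to (11) are as follows.

| Graph | Vertices | $t(G,a)$ |
|---|---|---|
| Two disjoint double edges (12 partitions) | 4 | $1$ |
| Four-cycle | 4 | $1/(n_0-1)$ |
| Two double edges sharing a vertex (48 partitions) | 3 | $1/n_0$ |
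| Triangle with a doubled edge | 3 | $O(n_0^{-2})$ |
| Quadruple edge | 2 | $O(n_0^{-2})$ |

Thus $\mathbb ES^4=12+48n/n_0^2+O(1/n_0)$. It follows that $\kappa_4(Z_n)\sim12\beta^2=12\Delta_0^{-4}$. Lemma A.3 rules out (3) at $\varepsilon\Delta_0$, which completes (i).

**Step 3: The number of candidates.** Take scalar rank CoBET as in Theorem 2.3. Along a subsequence, there are $x_n\to\infty$ with $x_n\le\Delta_0/2$ at which $\mathbb P(Z_n>x_n)/\bar\Phi(x_n)$ stays away from one. Put $N=\lfloor1/\bar\Phi(x_n)\rfloor$, so that $\log N\le\Delta_0^2/4$ for large $n$.

Let $X$ have $N$ independent uniform coordinates, and let $Z_{n,j}$ test $X^{(j)}$ against a scalar $Y$. Unconditionally, $R_{jj'}$ has the law of $Z_n/\sqrt{n(n-1)/2}$ for $j\ne j'$. By Lemma A.2(i) and a union bound, $\max_{j\ne j'}|R_{jj'}|\le C\Delta_0/n$ with probability tending to one. Since $\Delta_0^3/n\to0$, condition (B) holds on this event.

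If the conclusion of Theorem 2.4 held, the number of exceedances would converge unconditionally to a Poisson variable with mean one. But the $Z_{n,j}$ are unconditionally i.i.d., so this number is binomial. Its mean stays away from one, a contradiction. $\square$
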